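# Inference without Time-Series Assumptions in Large Panels with Factor Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns inference on unit-specific slopes in linear panels whose errors and regressors may share latent factors. We construct a feasible GLS estimator, together with confidence sets that are asymptotically valid for all but a vanishing fraction of the units, whatever the behaviour of the data over time. No stationarity, mixing, moment or factor-strength condition is imposed. Apart from general position of the data, we require only that either the idiosyncratic errors or the idiosyncratic regressors be exchangeable across units. The theory needs $T/N\to0$ and allows up to $\min(T,\sqrt N)$ factors, apart from logarithms. Under regularity conditions that leave the $T\times T$ error covariance matrix unrestricted, the estimator is equivalent to the GLS estimator that knows both this matrix and the factors. No estimator can have this property unless $T/N\to0$.

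## 1 Introduction

We consider $N$ time-series regressions of length $T$, each with its own slope, in which latent factors may move both the regressors and the errors. The factors bias least squares. Dependence over time invalidates its standard errors and, in the extreme, produces spurious regressions.

Avarucci and Zaffaroni (2019), henceforth AZ, proposed to treat the factors by GLS, with a $T\times T$ covariance matrix estimated from the cross-section. Their insight is that the inverse of this matrix is asymptotically orthogonal to the factors, which therefore need not be counted or estimated. They prove asymptotic normality for a fixed number of strong, non-trending factors and short-memory idiosyncratic components, provided that $T^3/N^2\to0$. Their feasible estimator is not efficient, and they conjecture that iteration would bring it arbitrarily close to unfeasible GLS.

A weight matrix learned from the cross-section involves no model of the time dimension. This raises the question whether the theory needs one. We show that it does not, if the weight is chosen appropriately. Our procedure has four main properties.

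First, its confidence sets are valid under arbitrary behaviour over time (Theorem 3.1). Errors, regressors and factors may have unit or explosive roots, long memory, breaks or infinite means, and the factors may have any strength.

Second, it tolerates many factors. GLS alone, even with a known covariance matrix, has a non-negligible bias with $\sqrt T$ factors. A correction, which requires a search over subspaces, extends the range to $\min(T,\sqrt N)$ up to logarithms.

Third, under additional regularity conditions it is fully efficient, although the error covariance matrix is unrestricted (Theorem 3.2). This is the conclusion that AZ conjectured, obtained here for a modified iteration.

Fourth, it needs only $T/N\to0$, the condition under which AZ obtain consistency. For efficiency this condition is necessary (Theorem 3.3).

The price is a cross-sectional assumption: either the idiosyncratic errors or the idiosyncratic regressors must be exchangeable, up to scale. The user need not know which.

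The paper is related to two strands of literature. The first concerns heterogeneous slopes with latent factors, as in Pesaran (2006), Ando and Bai (2015) and Li, Cui and Lu (2020). Kapetanios, Pesaran and Yamagata (2011) allow integrated factors, and Ergemen and Velasco (2017) allow fractionally integrated errors. Kaddoura (2026) treats fixed $N$ with stationary, mixing errors. For a common slope, Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) allow weak factors. All these papers restrict the dependence of the idiosyncratic errors over time. So do the GLS theories of Robinson and Hidalgo (1997) and Bai, Choi and Liao (2021). Kiefer (1980) and Hausman and Kuersteiner (2008) leave the covariance matrix unrestricted, but have common slopes and no latent factors.

The second strand uses other units as placebos; see Abadie, Diamond and Hainmueller (2010), Conley and Taber (2011) and Liu and Xu (2026). Our critical values borrow this idea. It does not apply directly, because the factors tie each unit's error to its own regressors and the placebo units have unknown slopes of their own. The weight matrix removes both obstacles.

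Section 2 gives the model and Section 3 the results. Section 4 explains the method of proof, Section 5 discusses extensions and limitations, and Section 6 concludes. The appendices contain all proofs.

We use the following notation. The Euclidean norm is $|z|$, and $|z|_W^2=z'Wz$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. $P_A$ is the orthogonal projection on the subspace, or the column space of the matrix, $A$. We put $c(A,z)=|P_Az|/|z|$, with $c(A,0)=0$. The number of regressors $K$ and the level $\alpha\in(0,1)$ are fixed, and everything else may change with $T$. The constant $C$ depends only on $K$ and on $C_0$ below. The index $\iota$ denotes a unit drawn uniformly at random, independently of the data.

## 2 Model: definitions and assumptions

For $i=1,\dots,N=2n$ we observe a $T\times1$ vector $y_i$ and a $T\times K$ matrix $X_i$ satisfying
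$$y_i=X_i\beta_i+u_i. \tag{2.1}$$
The slopes $\beta_i$ are unrestricted.

**Assumption 2.1 (exchangeability).** For some non-random $T\times M$ matrix $F$, at least one of the following holds.

- **(E)** $u_i=Fb_i+\sigma_i\varepsilon_i$, where $(\varepsilon_1,\dots,\varepsilon_N)$ is exchangeable, and $X_i$, $b_i$ and $\sigma_i>0$ are non-random.
- **(V)** $X_i=F\Gamma_i+V_i\Lambda_i$, where $(V_1,\dots,V_N)$ is exchangeable, and $u_i$, $\Gamma_i$ and the nonsingular $\Lambda_i$ are non-random.

**Remark 2.1.** Random factors, loadings and regressors are covered by conditioning. Under (E), the law of $\varepsilon_i$ on $\mathbb R^T$ is arbitrary, and the regressors may be related in any way to $F$ and $b_i$. Under (V), the errors are arbitrary.

**Remark 2.2.** The Monte Carlo design of AZ, with randomly drawn persistence parameters, satisfies both (E) and (V). Their theory also allows both idiosyncratic components to be non-exchangeable, so the two sets of assumptions are not nested.

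**Assumption 2.2 (general position).** With probability one, every $(X_i,y_i)$ has rank $K+1$ and the recursion (3.2) below stops.

**Remark 2.3.** This can be checked from the data. By Lemma A.1 it holds for all data outside a Lebesgue-null set once $n\ge2KT$ and $\theta T\ge2(K+1)$, where $\theta$ is the tuning constant in (3.1).

The next assumption is used only for efficiency.

**Assumption 2.3 (regular case).** Condition (E) holds with $\varepsilon_i=\Xi^{1/2}e_i$ for some positive definite $\Xi$, and:

(a) The $e_i$ are i.i.d., with $\mathbb Ee_i=0$, $\mathbb Ee_ie_i'=I_T$ and $\operatorname{Var}(e_i'Ae_i)\le C_0\|A\|_F^2$ for all symmetric $A$.

(b) The matrices $U_i=(I-P_{\Xi^{-1/2}F})\Xi^{-1/2}X_i$ have rank $K$. Whenever $h/T\to0$, the sum of the $h$ largest eigenvalues of $N^{-1}\sum_iP_{U_i}$ tends to zero.

**Remark 2.4.** Nothing is assumed about the form or the eigenvalues of $\Xi$. Part (a) holds if the entries of $e_i$ are independent with bounded fourth moments. Part (b) says that the information on the slopes is not concentrated in a few directions shared by the units.

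For example, let $X_i=F\Gamma_i+V_i$, where all columns of all $V_i$ are independent $\mathcal N(0,\Xi)$. Then $\|\mathbb EP_{U_i}\|\le K/(T-M)$, and $N^{-1}\sum_iP_{U_i}$ is within $O_p(\sqrt{T/N})$ of its mean in trace norm. So (b) holds in probability if $T/N\to0$ and $M/T\to0$. This includes the regression of one random walk on another.

## 3 Estimators: definitions and asymptotics

Our benchmark is the *oracle* estimator $\hat\beta_i^{o}$, the coefficient on $X_i$ in the GLS regression of $y_i$ on $(X_i,F)$ with weight $\Xi^{-1}$. Under Assumption 2.3 it is best linear unbiased, with covariance matrix $\Omega_i=\sigma_i^2(U_i'U_i)^{-1}$.

The feasible procedure uses constants $\theta,\delta\in(0,1]$ and an integer $d\ge0$. From each pair of units $(2l-1,2l)$, send one to a set $\mathcal I$ and the other to a set $\mathcal H$, by independent fair coins. We describe inference for the units in $\mathcal H$. For the others, interchange the two halves.

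**The weight.** For $W\succ0$, let $r_j=y_j-X_j(X_j'WX_j)^{-1}X_j'Wy_j$ and
$$\Phi(W)=\frac{T}{n(1+\theta K)}\sum_{j\in\mathcal I}\left[\frac{r_jr_j'}{r_j'Wr_j}+\theta X_j(X_j'WX_j)^{-1}X_j'\right]. \tag{3.1}$$
Starting from $W=I_T$,
$$\text{replace } W \text{ by } \Phi(W)^{-1}\quad\text{until}\quad\Phi(W)\preceq(1+\theta)W^{-1}. \tag{3.2}$$
This differs from the iterated GLS of AZ in two ways: each residual is normalized, and the regressors enter with weight $\theta$. From now on, $W$ is the final value and the $r_j$ are the corresponding residuals.

**The estimator.** For $i\in\mathcal H$, define the textbook covariance estimate and its norm:
$$\hat\Omega_i=T^{-1}|r_i|_W^2\,(X_i'WX_i)^{-1},\qquad \|\gamma\|_i=(\gamma'\hat\Omega_i^{-1}\gamma)^{1/2}.$$
For a subspace $L\subset\mathbb R^T$, let $\hat\beta_i(L)$ be the coefficient on $X_i$ in the GLS regression, with weight $W$, of $y_i$ on $X_i$ and a basis of $L$. If it is not unique, take the one of least norm. We measure the instability of $L$ by
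$$D(L)=\max_{\dim E\le d}\ \frac1n\#\Big\{j\in\mathcal H:\ \|\hat\beta_j(L+E)-\hat\beta_j(L)\|_j>\delta/8\Big\}.$$
Let $\hat L$ minimize $D(L)$ over $\dim L\le d$, and put $\hat\beta_i=\hat\beta_i(\hat L)$. A measurable minimizer exists because $D$ is semialgebraic and takes finitely many values. For $d=0$ there is no search, and
$$\hat\beta_i=(X_i'WX_i)^{-1}X_i'Wy_i .$$

**The confidence sets.** These are the Wald ellipsoids $\mathcal C_i(q)=\{\gamma:\|\hat\beta_i-\gamma\|_i\le q\}$. For $i,j\in\mathcal H$ let
$$s_{ij}=\sqrt T\,c(W^{1/2}X_i,W^{1/2}r_j).$$
Thus $s_{ij}^2$ is $T$ times the $R^2$ from the placebo GLS regression of unit $j$'s residual on unit $i$'s regressors. With $k=\lceil(1-\alpha)n\rceil$, let $\hat q_i^{E}$ be the $k$th smallest of $\{s_{ij}:j\ne i\}$, and let $\hat q_i^{V}$ be the $k$th smallest of $\{s_{ji}:j\ne i\}$.

We impose one of two conditions on the number of factors:
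$$\text{(A)}\qquad d=0,\qquad \frac{M+1}{\delta\theta\sqrt T}\to0;$$
$$\text{(B)}\qquad M\le d,\qquad \frac{d+1}{\delta^2\theta^2T}\to0,\qquad\frac{d^2\log^2T}{\delta^2\theta N}\to0 .$$

**Theorem 3.1 (validity).** *Let Assumptions 2.1 and 2.2 hold, let $1/T+T/N\to0$, and let (A) or (B) hold. Write $\hat q_i$ for $\hat q_i^E$ under (E) and for $\hat q_i^V$ under (V).*

*(i) There are numbers $a_i\ge0$ with $N^{-1}\sum_ia_i\to0$ such that, for every $i$,*
$$\mathbb P\{\beta_i\in\mathcal C_i(\hat q_i+\delta)\}\ge1-\alpha-a_i,\qquad \mathbb P\{\beta_i\in\mathcal C_i(\hat q_i-\delta)\}\le1-\alpha+a_i .$$
*In particular, the radius $\max(\hat q_i^E,\hat q_i^V)+\delta$ gives coverage at least $1-\alpha-a_i$, whichever of (E) and (V) holds.*

*(ii) The quantities $\|\hat\beta_\iota-\beta_\iota\|_\iota$, $\hat q_\iota^E$ and $\hat q_\iota^V$ are $O_p(\theta^{-1/2})$.*

**Remark 3.1.** The theorem holds along every sequence of models, so the convergence is uniform over laws, designs, factors and loadings. The second inequality in (i) shows that the sets are not conservative beyond the margin $\delta$, which may tend to zero. With $\theta=1$, part (ii) says that the textbook Wald statistic is bounded in probability. The divergence that characterizes spurious regression cannot occur.

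**Remark 3.2.** Exceptional units are unavoidable. If $K=M=1$ and $F=X_1$, then $\beta_1$ is not identified under (E).

**Theorem 3.2 (efficiency).** *In addition to the conditions of Theorem 3.1, let Assumption 2.3 hold, and let $\delta\to0$, $\theta\to0$ and $\theta N/T\to\infty$. Then*
$$\Omega_\iota^{-1/2}(\hat\beta_\iota-\hat\beta_\iota^{o})\xrightarrow{p}0,\qquad \Omega_\iota^{-1/2}\hat\Omega_\iota\Omega_\iota^{-1/2}\xrightarrow{p}I_K .$$
*If the errors are Gaussian, then $(\hat q_\iota^E)^2$ and $(\hat q_\iota^V)^2$ both converge in probability to the $1-\alpha$ quantile of $\chi^2_K$.*

In the Gaussian case the confidence set is therefore asymptotically that of the oracle, and the robustness in Theorem 3.1 costs nothing to first order.

**Remark 3.3.** One choice of tuning constants serves both theorems and does not involve $M$:
$$\delta=\frac1{\log T},\qquad\theta=\max\Big\{\frac1{\log T},\sqrt{\frac TN}\Big\},\qquad d=\Big\lfloor\frac{\min(T,\sqrt N)}{\log^5T}\Big\rfloor .$$
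It covers every $M\le d$. The same $\delta$ and $\theta$ with $d=0$ cover $M=o(\sqrt T/\log^2T)$.

**Remark 3.4.** The order $\sqrt T$ in (A) is a limitation of GLS itself. Take $K=1$, $F'F=TI_M$, $\Gamma_i=b_i$, $|b_i|^2=M$ and white-noise idiosyncratic components. With the unfeasible weight $(FF'+I)^{-1}$, the factors contribute $MT/(T+1)$ to the numerator of the estimation error, while the denominator is of order $T$. The bias is thus of order $M/T$.

For the converse, consider the *Gaussian model*: $K=1$, $M=0$, and the $2N$ vectors $X_i,u_i$ are independent $\mathcal N(0,\Xi)$. There $\sqrt T(\hat\beta_1^o-\beta_1)\xrightarrow{d}\mathcal N(0,1)$.

**Theorem 3.3 (necessity).** *Let $\tilde\beta_1$ be any estimator in the Gaussian model.*

*(i) If $T\to\infty$ and $\sqrt T(\tilde\beta_1-\beta_1)\xrightarrow{d}\mathcal N(0,1)$ along every sequence of slopes and matrices $\Xi\succ0$, then $T/N\to0$.*

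*(ii) For all $N$ and $T$,*
$$\sup_{\beta,\Xi}\ \mathbb P\Big\{|\tilde\beta_1-\beta_1|\ge\frac1{13\sqrt{\min(N,T)}}\Big\}\ge0.4 .$$

**Remark 3.5.** By Remark 2.4, Theorem 3.2 applies to the Gaussian model conditionally on the regressors. With $d=0$, symmetry gives its conclusion for unit 1. Hence the oracle limit is attainable uniformly in $\Xi$ if and only if $T/N\to0$.

## 4 Technical contributions

AZ derive asymptotic orthogonality from the limit of their covariance estimate. Under Assumption 2.1 no such limit need exist. We obtain orthogonality from the stopping rule instead.

Let $P_j$ be the projection on the columns of $W^{1/2}(X_j,y_j)$, a space that does not depend on $\beta_j$. Rule (3.2) forces the average of the $P_j$ over $\mathcal I$ to have norm $O(1/(\theta T))$. After whitening, therefore, *every* $M$-dimensional subspace holds a share $O(M/(\theta T))$ of a typical unit's variation. This applies to the factor space, whatever it is, and it bounds the bias. It also applies to the regressors of any other unit, and so it bounds the placebo correlations.

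For $\theta=1$, the fixed point of (3.2) is the subspace version (Auderset, Mazza and Ruh, 2008) of the estimator of Tyler (1987), also known as radial isotropic position (Forster, 2002). Efficiency requires a small $\theta$, so that the weight whitens the errors and not the regressors.

The property must then be carried from $\mathcal I$ to $\mathcal H$. Since $W$ has of order $T^2$ free entries, a direct uniform bound would need $T^2/N\to0$. The sharper results of Franks and Moitra (2020) and Romanov, Kur and Nadler (2022) impose distributional conditions. Lemma A.2 replaces $W$ by a random matrix of small rank, in the spirit of Arriaga and Vempala (2006), so that $T/N\to0$ suffices.

Finally, the choice of $\hat L$ adapts the resilience principle of Steinhardt, Charikar and Valiant (2018). Two stable subspaces give nearly the same slopes, because both agree with their sum. The minimax step in Appendix D also follows that paper.

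## 5 Discussion and generalizations

### 5.1 Common regressors and long panels

Assumption 2.1 is preserved when all series are multiplied by a fixed $T'\times T$ matrix. Observed common regressors can therefore be projected out first, as in AZ.

For the same reason, valid inference is available when $T/N$ does not vanish. One aggregates the data to $T'$ periods, with $T'\to\infty$ and $T'/N\to0$, and applies Theorem 3.1 with $T'$ in place of $T$. In the Gaussian model this gives the rate $\sqrt{T'}$. By Theorem 3.3(ii), no rate faster than $\sqrt{\min(N,T)}$ is attainable uniformly in $\Xi$.

### 5.2 Limitations

Lagged dependent variables are not covered. Assumption 2.3(b) typically fails under cointegration, where the regressors are far more persistent than the errors, and only Theorem 3.1 then applies. We give no fast algorithm for $\hat L$ when $d>0$, and we do not prove that the restriction of $M$ to about $\sqrt N$ is necessary. The results are asymptotic, and we have not studied finite-sample accuracy.

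## 6 Concluding remarks

A large cross-section can take the place of time-series assumptions. When $T/N\to0$, one GLS weight removes the effect of latent factors, prevents spurious regression and makes placebo inference valid for unit-specific slopes. In regular cases it attains the oracle variance, and the condition $T/N\to0$ cannot be weakened for that purpose.

# Appendices

## A Central lemmas

Write $\mathbb P_{\mathcal I}\{\cdot\}$ and $\mathbb P_{\mathcal H}\{\cdot\}$ for the fraction of units $j$ in each half that have a given property. The lemmas are proved in Appendix C.

**Lemma A.1.** *If $n\ge2KT$ and $\theta T\ge2(K+1)$, the recursion (3.2) is well defined and stops for all data outside a Lebesgue-null set.*

**Lemma A.2.** *Fix any $N$ matrices $Z_j=(X_j,u_j)$ of rank $K+1$. There are random variables $\Delta_\ell$, $\ell\ge1$, depending on the split, with $\mathbb E\Delta_\ell\le C\sqrt{\ell T/N}$, for which the following hold simultaneously for all $W\succ0$, $A\succeq0$, $t>0$, $0\le a\le b\le\infty$ and $\eta\in(0,1/2]$. Put $P_j=P_{W^{1/2}Z_j}$, $c_j=c(W^{1/2}X_j,W^{1/2}u_j)$ and $\zeta=\Delta_\ell+C/(\ell\eta^2)$. Then:*

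*(i)* $\displaystyle\mathbb P_{\mathcal H}\{\operatorname{tr}(AP_j)>t\}\le\frac{384}{tn}\sum_{j\in\mathcal I}\operatorname{tr}(AP_j)+48\Delta_{K+3}$;

*(ii)* $\mathbb P_{\mathcal I}\{c_j>7\eta\}\le\mathbb P_{\mathcal H}\{c_j>\eta\}+\zeta$;

*(iii)* $\mathbb P_{\mathcal I}\big\{u_j'Au_j\notin[\tfrac{1-\eta}{1+\eta}a,\tfrac{1+\eta}{1-\eta}b]\big\}\le\mathbb P_{\mathcal H}\{u_j'Au_j\notin[a,b]\}+\zeta$.

**Lemma A.3.** *Let $o_j,v_j\in\mathbb R^T$, $j\le n$, have norm at most one, with $n^{-1}\sum o_jo_j'\preceq\omega I$ and $n^{-1}\sum v_jv_j'\preceq\omega I$. For a uniform random permutation $\pi$,*
$$\mathbb E\sup_{\dim E\le d}\frac1n\sum_j|o_j'P_Ev_{\pi(j)}|\le C\Big(\omega\sqrt d+d\sqrt{\frac{\omega\log2T}{n}}+\frac{d\log 2T}n\Big).$$

## B Proof of the main theorems

The two halves play symmetric roles, so we take $\iota$ and $\jmath$ to be independent uniform draws from $\mathcal H$. Put $m=M+1$ and $\nu=1/(\theta T)$. Each of (A) and (B) implies
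$$m/(\delta^2\theta^2T)\to0. \tag{B.1}$$

Let $G_j=P_{W^{1/2}r_j}+\theta P_{W^{1/2}X_j}$. The stopping rule states that
$$\frac1n\sum_{j\in\mathcal I}G_j\preceq\frac{(1+\theta)(1+\theta K)}{T}\,I. \tag{B.2}$$
Since $\theta P_j\preceq G_j$, Lemma A.2(i) gives, simultaneously for all $A\succeq0$ and $x>0$,
$$\mathbb P_{\mathcal H}\{\operatorname{tr}(AP_j)>x\nu\operatorname{tr}A\}\le C/x+48\Delta_{K+3},\qquad\Delta_{K+3}=o_p(1). \tag{B.3}$$
In particular, $\operatorname{tr}(AP_\jmath)=O_p(\nu)\operatorname{tr}A$, even if $A$ depends on the data, the split and $\iota$.

Define
$$Q=I-P_{W^{1/2}F},\qquad\tau_j=\operatorname{tr}\{(I-Q)P_j\},$$
$$c^*_{ij}=c(QW^{1/2}X_i,QW^{1/2}u_j),\qquad s^*_{ij}=\sqrt T\,c^*_{ij}.$$
Assumption 2.1 enters only through the following fact.

**(Ex)** Condition on the split and on the data in $\mathcal I$, which fixes $W$ and $Q$. Under (E), the spans of $QW^{1/2}u_j$, $j\in\mathcal H$, are exchangeable and the spans of $QW^{1/2}X_j$ are fixed. Under (V), the reverse holds.

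We use two propositions, proved in Appendix D. In them, $F$ also denotes the column space of $F$.

**Proposition B.1.** *We have $\tau_\iota+c_\iota^2=O_p(m\nu)$ and $s^*_{\iota\iota}+s_{\iota\jmath}=O_p(\theta^{-1/2})$. Moreover,*
$$s_{\iota\jmath}-s^*_{\iota\jmath}=o_p(\delta),\qquad\|\hat\beta_\iota(F)-\beta_\iota\|_\iota-s^*_{\iota\iota}=o_p(\delta).$$

**Proposition B.2.** $\mathbb P\{\|\hat\beta_\iota-\hat\beta_\iota(F)\|_\iota>\delta/4\}\to0$.

### B.1 Proof of Theorem 3.1

*Part (i).* We treat (E). For (V), transpose the arrays $s$ and $s^*$.

Let $\mathcal E_i$ be the event that $\|\hat\beta_i-\beta_i\|_i$ and $s^*_{ii}$ differ by more than $\delta/2$. Let $n_i$ count the $j\ne i$ in the half containing $i$ for which $|s_{ij}-s^*_{ij}|>\delta/4$. Put $p_i=\mathbb P(\mathcal E_i)+\mathbb En_i/n$. The two propositions give $N^{-1}\sum_ip_i\to0$.

We prove the claim with $a_i=2\sqrt{p_i}+1/n$, whose average tends to zero by Jensen's inequality. We may assume $p_i\le1$. By Markov's inequality, outside an event of probability at most $\sqrt{p_i}$, the event $\mathcal E_i$ fails and $n_i\le n\sqrt{p_i}$. In that case:

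- If $\beta_i\notin\mathcal C_i(\hat q_i+\delta)$, then $s^*_{ii}>\hat q_i+\delta/2$. Hence at least $k-n\sqrt{p_i}$ of the $s^*_{ij}$ are strictly below $s^*_{ii}$.
- If $\beta_i\in\mathcal C_i(\hat q_i-\delta)$, then $s^*_{ii}\le\hat q_i-\delta/2$. Hence at least $n-k-n\sqrt{p_i}$ of the $s^*_{ij}$ are strictly above $s^*_{ii}$.

By (Ex), the $n$ variables $(s^*_{ij})_j$ are conditionally exchangeable. The probability that at least $x\le n$ of them lie strictly below a given one is thus at most $1-x/n$, and likewise for strictly above. The two events just described therefore have probabilities at most $\alpha+\sqrt{p_i}$ and $1-\alpha+1/n+\sqrt{p_i}$. This proves (i).

*Part (ii).* The first statement follows from the two propositions. If $\hat q_i^E>x$, then at least $n-k$ of the $s_{ij}$ exceed $x$. Hence
$$\mathbb P(\hat q^E_\iota>x)\le\frac n{n-k}\,\mathbb P(s_{\iota\jmath}>x),$$
and the same bound holds for $\hat q_\iota^V$. ∎

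### B.2 Proof of Theorem 3.2

Multiply all series by $\Xi^{-1/2}$ and replace $W$ by $\Xi^{1/2}W\Xi^{1/2}$. This only rotates the whitened vectors. Then divide $u_i$ by $\sigma_i$ and multiply $X_i$ on the right by $(U_i'U_i)^{-1/2}$. We may thus assume that
$$u_i=Fb_i+e_i,\qquad X_i=F\Gamma_i+U_i,\qquad U_i'U_i=\Omega_i=I_K,\qquad\hat\beta_i^o-\beta_i=U_i'e_i .$$
Put $B=W^{1/2}QW^{1/2}$, so that $BF=0$, and scale $W$ so that $\operatorname{tr}B=T$. These changes do not affect (B.2) or the conclusions of the propositions. Given the split, $B$ is independent of $(e_j)_{j\in\mathcal H}$.

*Step 1: an inequality for the true errors.* Let $v=\max(T/N,m\nu)$. Then $v/\theta\to0$. Choose $\eta^2=\sqrt{v\theta}$ and $\ell=\lceil\{N/(T\eta^2)\}^{1/2}\rceil$. Then
$$\eta^2/\theta\to0,\qquad m\nu/\eta^2\to0,\qquad\ell\eta^2\to\infty,\qquad\ell T/N\to0,$$
so $\zeta=o_p(1)$ in Lemma A.2.

Let $\mathcal J=\{j\in\mathcal I:c_j\le7\eta,\ \tau_j\le\eta^2\}$. The first condition fails for a fraction $o_p(1)$ of the units, by Proposition B.1 and Lemma A.2(ii). The second fails for a fraction at most $Cm\nu/\eta^2$, by (B.2). Hence $|\mathcal J|/n\xrightarrow{p}1$.

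The unit vector $\hat u_j=W^{1/2}u_j/|u_j|_W$ has a component of length $c_j$ in the span of $W^{1/2}X_j$, and the rest of it lies along $W^{1/2}r_j$. The Cauchy–Schwarz inequality gives $\hat u_j\hat u_j'\preceq(1+c_j^2/\theta)G_j$. Also $W^{1/2}Q\hat u_j=Be_j/|u_j|_W$ and $e_j'Be_j\ge(1-\tau_j)|u_j|_W^2$. Multiplying (B.2) by $W^{1/2}Q$ on the left and by its transpose on the right, we obtain
$$\frac1n\sum_{j\in\mathcal J}\frac{Be_je_j'B}{e_j'Be_j}\preceq(1+o(1))\frac BT. \tag{B.4}$$

*Step 2: $B$ is bounded.* Let $z$ be a unit eigenvector for the largest eigenvalue of $B$. Then $z'F=0$, and (B.4) gives
$$\|B\|\cdot\frac1n\sum_{j\in\mathcal J}\frac{(z'e_j)^2}{e_j'Be_j/T}\le1+o(1).$$
Put $p=1/\{4(1+C_0)\}$. For $j\in\mathcal H$, conditionally on $B$, the Paley–Zygmund and Markov inequalities give
$$\mathbb P\{(z'e_j)^2\ge1/2\}\ge p,\qquad\mathbb P\{e_j'Be_j>4T/p\}\le p/4 .$$
Apply the law of large numbers in $\mathcal H$, and then Lemma A.2(iii) with $A=zz'$ and with $A=B$. With probability tending to one, at least $np/2$ units of $\mathcal J$ have $(z'e_j)^2\ge1/4$ and $e_j'Be_j\le8T/p$. On that event, $\|B\|\le128/p^2$ for large $T$.

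*Step 3: $B$ is close to the identity.* When $\|B\|\le C$, the forms $e_j'Be_j$ and $e_j'B^2e_j$, $j\in\mathcal H$, have conditional variances $O(T)$. Their conditional means are $T$ and $\operatorname{tr}B^2\ge T$. So both are within a factor $1\pm T^{-1/4}$ of these means for all but a fraction $o_p(1)$ of $\mathcal H$. By Lemma A.2(iii), the same holds in $\mathcal I$ with a factor $1+o(1)$.

The trace of (B.4) now yields $\operatorname{tr}B^2/T\le1+o_p(1)$. Therefore
$$\|B-I\|_F^2=\operatorname{tr}B^2-T=o_p(T).$$

*Step 4: conclusion.* Fix $x>0$. Let $L$ be spanned by the eigenvectors of $B$ whose eigenvalues lie outside $[1-x,1+x]$. Then $\dim L=o_p(T)$, so Assumption 2.3(b) gives $\operatorname{tr}(P_LP_{U_\iota})=o_p(1)$. Moreover,
$$\|(B-I)U_\iota\|_F^2\le Kx^2+(1+\|B\|)^2\operatorname{tr}(P_LP_{U_\iota}).$$
Since $x$ is arbitrary, $\|(B-I)U_\iota\|_F=o_p(1)$. It follows that $U_\iota'BU_\iota\xrightarrow{p}I_K$. Taking conditional second moments, $U_\iota'(B-I)e_\iota$ and $U_\iota'(B-I)e_\jmath$ are $o_p(1)$. Hence
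$$\hat\beta_\iota(F)-\beta_\iota=(U_\iota'BU_\iota)^{-1}U_\iota'Be_\iota=U_\iota'e_\iota+o_p(1).$$
Because $\tau_\iota$ and $c_\iota$ are $o_p(1)$, we also have $X_\iota'WX_\iota\xrightarrow{p}I_K$ and $|r_\iota|^2_W/T\xrightarrow{p}1$. Thus $\hat\Omega_\iota\xrightarrow{p}I_K$, and Proposition B.2 gives $\hat\beta_\iota-\hat\beta_\iota(F)=o_p(1)$. This proves the two displayed claims of the theorem.

The same facts give $s_{\iota\jmath}=|U_\iota'e_\jmath|+o_p(1)$. Suppose the errors are Gaussian. Given the split and $\iota$, the vectors $(U_\iota'e_j)_j$ are i.i.d. $\mathcal N(0,I_K)$. The vectors $(U_j'e_\iota)_j$ are jointly Gaussian with the same marginal law, and their cross-covariances satisfy
$$\frac1{n^2}\sum_{j,l\in\mathcal H}\|U_j'U_l\|_F^2\le K\Big\|\frac1n\sum_{j\in\mathcal H}P_{U_j}\Big\|\to0 .$$
In both cases, Chebyshev's inequality shows that the empirical distribution of the squared norms converges in probability to $\chi^2_K$. The quantiles therefore converge. ∎

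### B.3 Proof of Theorem 3.3

Let $\beta_1=\gamma\in[0,1/4]$ and set the other slopes to zero. Let $z_t\in\mathbb R^{2N}$ collect the observations of period $t$. For any coefficients $\phi_{ts}$, the recursion
$$z_t=\sum_{s<t}\phi_{ts}z_s+\xi_t,\qquad\xi_t\ \text{i.i.d.}\ \mathcal N(0,I+H),\qquad H=\begin{pmatrix}0&\gamma\\ \gamma&\gamma^2\end{pmatrix}\oplus0,$$
defines a Gaussian model whose $\Xi$ depends only on $\phi$. Draw the $\phi_{ts}$ independently from $\mathcal N(0,\kappa_t^2)$, and call the resulting law of the data $\mathbb Q_\gamma$. Under this law, given the past,
$$z_t\sim\mathcal N(0,S_t+H),\qquad S_t=I+\kappa_t^2\sum_{s<t}z_sz_s' .$$

Let $\mu_l$ be the eigenvalues of $S_t^{-1/2}HS_t^{-1/2}$. They satisfy $|\mu_l|\le\gamma+\gamma^2$ and $\sum_l\mu_l^2\le\operatorname{tr}(S_t^{-1}H^2)$. The conditional Kullback–Leibler divergence in period $t$ is
$$\frac12\sum_l\Big\{\log(1+\mu_l)-\frac{\mu_l}{1+\mu_l}\Big\}\le\frac{\operatorname{tr}(S_t^{-1}H^2)}{4(1-\gamma-\gamma^2)^2}.$$

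Under $\mathbb Q_0$, rotational invariance makes $\mathbb ES_t^{-1}$ a multiple of the identity. As $\kappa_t\to\infty$ with the earlier $\kappa_s$ fixed, its trace tends to $(2N-t+1)_+$ by dominated convergence. Choosing the $\kappa_t$ successively large enough, the chain rule gives
$$\mathrm{KL}(\mathbb Q_0\,\|\,\mathbb Q_\gamma)\le\frac{(2\gamma^2+\gamma^4)(J+1)}{4(1-\gamma-\gamma^2)^2},\qquad J=\sum_{t=1}^T\Big(1-\frac{t-1}{2N}\Big)_+ . \tag{B.5}$$

*Part (i).* Take $\gamma=T^{-1/2}$. The assumed convergence is uniform in $\Xi$, so it holds under the mixtures. Thus $\sqrt T\tilde\beta_1$ tends to $\mathcal N(0,1)$ under $\mathbb Q_0$ and to $\mathcal N(1,1)$ under $\mathbb Q_\gamma$. The divergence between these limits is $1/2$. The data-processing inequality, lower semicontinuity of the divergence and (B.5) give $\liminf J/T\ge1$. Since $J/T\le1-\{\min(T,2N)-1\}/(4N)$, this forces $T/N\to0$.

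*Part (ii).* Take $\gamma=1/(4\sqrt{J+1})$. Then (B.5) is below $0.07$, and by Pinsker's inequality the total variation distance is below $0.2$. Under one of the two laws, the estimation error is therefore at least $\gamma/2$ with probability at least $0.4$. Finally, $J+1\le2.5\min(N,T)$, so $\gamma/2\ge1/(13\sqrt{\min(N,T)})$. ∎

## C Proof of the lemmas in Appendix A

**Proof of Lemma A.1.** Put $\kappa=1+\theta K$ and
$$\mathcal L(W)=\frac1n\sum_{j\in\mathcal I}\Big\{\log\min_\gamma|y_j-X_j\gamma|_W^2+\theta\log\det X_j'WX_j\Big\}-\frac\kappa T\log\det W .$$
We show that $\mathcal L$ is bounded below and falls by a fixed amount at each step.

For a subspace $E$, let
$$\mu(E)=\frac1n\sum_{j\in\mathcal I}\Big[\mathbf 1\{\operatorname{rank}P_E(X_j,y_j)=K+1\}+\theta\operatorname{rank}P_EX_j\Big].$$
We claim that, outside a null set, every $E$ of dimension $h$ satisfies
$$\mu(E)\ge\kappa h/T. \tag{C.1}$$
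Subspaces of dimension $h$ form a manifold of dimension $h(T-h)$. Consider a rank deficiency that has codimension $g$ in one unit's data. The data for which some $E$ makes more than $h(T-h)/g$ units deficient form the projection of a semialgebraic set of less than full dimension, and hence a null set. There are two cases.

- If $h>K$, deficiency of $P_E(X_j,y_j)$ has codimension $h-K$. At most $(K+1)(T-h)$ units are deficient, so $\mu(E)\ge\kappa\{1-(K+1)(T-h)/n\}\ge\kappa h/T$.
- If $h\le K$, deficiency of $P_EX_j$ has codimension at least one. At most $KT\le n/2$ units are deficient, so $\mu(E)\ge\theta h/2\ge\kappa h/T$.

This proves (C.1). The case $h=1$ also shows that the $X_j$ span $\mathbb R^T$, so $\Phi(W)\succ0$.

Suppose that $\mathcal L(W)\to-\infty$ along a sequence. Let $\lambda_1\ge\dots\ge\lambda_T$ be the eigenvalues of $W$. Pass to a subsequence on which the eigenvectors converge, and let $E_h$ be the span of the first $h$ limits. If $P_{E_h}(X_j,y_j)$ has rank $K+1$, then $\min_\gamma|y_j-X_j\gamma|^2_W$ is eventually at least a positive constant times $\lambda_h$. If $P_{E_h}X_j$ has rank at least $l$, the same holds for the $l$th largest eigenvalue of $X_j'WX_j$. Using the least such $h$ in each case and summing by parts,
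$$\mathcal L(W)\ge\sum_{h<T}\Big\{\mu(E_h)-\frac{\kappa h}T\Big\}\log\frac{\lambda_h}{\lambda_{h+1}}-O(1).$$
By (C.1), this is a contradiction.

The average in $\mathcal L$ is concave in $W$, with gradient $(\kappa/T)\Phi(W)$, and $\operatorname{tr}\{\Phi(W)W\}=T$. If $\varphi_l$ are the eigenvalues of $\Phi(W)W$, it follows that
$$\mathcal L(\Phi(W)^{-1})-\mathcal L(W)\le\frac\kappa T\sum_l(\log\varphi_l-\varphi_l+1).$$
Until the recursion stops, some $\varphi_l$ exceeds $1+\theta$. Each step then lowers $\mathcal L$ by at least $\{\theta-\log(1+\theta)\}/T$, so the recursion stops. ∎

**Proof of Lemma A.2.** Consider the sets
$$\{Z:f(Z'RR'Z,\ Z'ww'Z)>0\},$$
where $R$ is $T\times\ell$, $w\in\mathbb R^T$, and $f$ is a polynomial of degree at most $K+1$. Let $\Delta_\ell$ be the supremum of $|\mathbb P_{\mathcal I}-\mathbb P_{\mathcal H}|$ over these sets.

The class is defined by one polynomial inequality of bounded degree with $O(\ell T)$ real parameters. Its VC dimension is therefore $O(\ell T)$ (Goldberg and Jerrum, 1995, Theorem 2.2). For a class of VC dimension $v$, fixed points $z_l$ and independent signs $\xi_l$, one has $\mathbb E\sup_S|\sum_{l\le n}\xi_l\mathbf 1_S(z_l)|\le C\sqrt{nv}$ (Vershynin, 2018, Section 8.3). Since $n(\mathbb P_{\mathcal I}-\mathbb P_{\mathcal H})$ is a difference of two such sums, $\mathbb E\Delta_\ell\le C\sqrt{\ell T/N}$.

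In the rest of the proof, probabilities and expectations refer only to auxiliary Gaussian variables.

*(i)* Let $G$, of size $T\times(K+3)$, and $g\in\mathbb R^T$ have independent standard normal entries. Put $R=W^{1/2}G$, $w=(8/t)^{1/2}W^{1/2}A^{1/2}g$ and
$$Y_j=w'Z_j(Z_j'RR'Z_j)^{-1}Z_j'w .$$
The event $Y_j>1$ is $\det(Z_j'RR'Z_j+Z_j'ww'Z_j)>2\det(Z_j'RR'Z_j)$, which belongs to the class.

By the law of a quadratic form in an inverse Wishart matrix, $Y_j$ is distributed as $(8/t)\chi/\chi^2_3$. Here $\chi=|P_jA^{1/2}g|^2$ is independent of the denominator, $\mathbb E\chi=\operatorname{tr}(AP_j)$ and $\mathbb E\chi^2\le3(\mathbb E\chi)^2$. Hence $\mathbb EY_j=8\operatorname{tr}(AP_j)/t$. If $\operatorname{tr}(AP_j)>t$, the Paley–Zygmund and Markov inequalities give
$$\mathbb P(Y_j>1)\ge\mathbb P(\chi>\mathbb E\chi/2)\,\mathbb P(\chi^2_3\le4)\ge\tfrac1{12}\cdot\tfrac14 .$$
Consequently,
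$$\tfrac1{48}\mathbb P_{\mathcal H}\{\operatorname{tr}(AP_j)>t\}\le\mathbb E\,\mathbb P_{\mathcal H}\{Y_j>1\}\le\mathbb E\,\mathbb P_{\mathcal I}\{Y_j>1\}+\Delta_{K+3}.$$
Markov's inequality completes the proof of (i).

*(ii), (iii)* Now let $G$ be $T\times\ell$, and put $\tilde A=A^{1/2}GG'A^{1/2}/\ell$. By Chebyshev's inequality for a Wishart matrix, each unit satisfies
$$(1-\eta)Z_j'AZ_j\preceq Z_j'\tilde AZ_j\preceq(1+\eta)Z_j'AZ_j \tag{C.2}$$
except with probability at most $(K+1)(K+2)/(\ell\eta^2)$.

For (ii), take $A=W$ and let $\tilde c_j$ be the analogue of $c_j$ for the weight $\tilde A$. Under (C.2), $c_j\le\frac32\tilde c_j+\eta$ and $\tilde c_j\le2(c_j+\eta)$. So $c_j>7\eta$ implies $\tilde c_j>4\eta$, which implies $c_j>\eta$. The middle event can be written as
$$\det(Z_j'\tilde AZ_j)<(1-16\eta^2)\det(X_j'\tilde AX_j)\,u_j'\tilde Au_j,$$
and belongs to the class. Its frequencies in the two halves differ by at most $\Delta_\ell$. Taking expectations proves (ii).

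For (iii), argue in the same way with the middle event $u_j'\tilde Au_j\notin[(1-\eta)a,(1+\eta)b]$. ∎

**Proof of Lemma A.3.** Let $I_1,\dots,I_n$ be independent and uniform on $\{1,\dots,n\}$. Let $\mathcal U$ be the set of $j$ whose value $I_j$ occurs only once. Put $\pi(j)=I_j$ on $\mathcal U$, and complete $\pi$ to a permutation uniformly at random. By invariance under relabelling of the values, $\pi$ is uniform and independent of $\mathcal U$. Also $\mathbb P(j\in\mathcal U)=(1-1/n)^{n-1}\ge1/3$. The summands are non-negative, so Jensen's inequality bounds the expectation in the lemma by three times the same expectation with $I_j$ in place of $\pi(j)$.

For fixed $E$, the mean of the new average is at most
$$\Big\{n^{-2}\sum_{j,l}(o_j'P_Ev_l)^2\Big\}^{1/2}\le\omega\sqrt d .$$
By symmetrization and contraction (Ledoux and Talagrand, 1991), the expected supremum of the centred average is at most
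$$\frac Cn\,\mathbb E\sup_E\Big|\sum_j\xi_jo_j'P_Ev_{I_j}\Big|\le\frac{Cd}n\,\mathbb E\Big\|\sum_j\xi_jo_jv_{I_j}'\Big\| ,$$
where the $\xi_j$ are independent signs. The matrices in the last sum are independent, centred and of norm at most one, and both of their matrix variances sum to at most $n\omega I$. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) bounds the last expectation by $\sqrt{2n\omega\log2T}+\frac13\log2T$. ∎

## D Proof of the propositions in Appendix B

Here all series and subspaces are multiplied by $W^{1/2}$, and this factor is omitted. Thus $Q=I-P_F$ and GLS becomes least squares. Let $O_j$ be an orthonormal basis of the span of $X_j$, and put $\hat u_j=u_j/|u_j|$ and $\hat r_j=r_j/|r_j|$. Every unit vector $z$ in the span of $Z_j$ satisfies $z'Az\le\operatorname{tr}(AP_j)$ for $A\succeq0$.

**Proof of Proposition B.1.** By (B.3), $\tau_\iota$ and $\tau_\jmath$ are $O_p(m\nu)=o_p(1)$. Taking $A=P_{X_\iota}$ in (B.3) gives $s_{\iota\jmath}=O_p(\theta^{-1/2})$. Taking $A=P_{QX_\iota}$ gives
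$$c^*_{\iota\jmath}=|P_{QX_\iota}\hat u_\jmath|/|Q\hat u_\jmath|=O_p(\sqrt\nu).$$
By (Ex), $c^*_{\iota\iota}$ has the same law as $c^*_{\iota\jmath}$. Hence $s^*_{\iota\iota}=O_p(\theta^{-1/2})$.

Write $O_i'\hat u_j=O_i'P_F\hat u_j+(QO_i)'Q\hat u_j$, and suppose that $\tau_i,\tau_j<1$. The singular values of $QO_i$ lie in $[\sqrt{1-\tau_i},1]$, and $|Q\hat u_j|\in[\sqrt{1-\tau_j},1]$. Therefore
$$|c(X_i,u_j)-c^*_{ij}|\le|O_i'P_F\hat u_j|+(\tau_i+\tau_j)c^*_{ij}. \tag{D.1}$$
For $i=j$, the first term on the right is at most $\tau_j$. This gives $c_\iota=O_p(\sqrt{m\nu})$.

For $(i,j)=(\iota,\jmath)$, apply (B.3) with $A=P_FP_{X_\iota}P_F$, whose trace is at most $\tau_\iota$. The right side of (D.1) is then $O_p(\sqrt m\,\nu)$.

Next, $\hat u_j-\hat r_j$ lies in the span of $Z_j$ and has length at most $\sqrt2\,c_j$. Hence
$$|c(X_\iota,r_\jmath)-c(X_\iota,u_\jmath)|\le\sqrt2\,c_\jmath\{\operatorname{tr}(P_{X_\iota}P_\jmath)\}^{1/2}=O_p(\sqrt m\,\nu).$$
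Together these bounds give $s_{\iota\jmath}-s^*_{\iota\jmath}=O_p(\sqrt{m/(\theta^2T)})$, which is $o_p(\delta)$ by (B.1).

Finally, $\gamma=\hat\beta_\iota(F)-\beta_\iota$ satisfies $|QX_\iota\gamma|=c^*_{\iota\iota}|Qu_\iota|$. Applying $Q$ changes lengths in the span of $Z_\iota$ by a factor $1+O_p(m\nu)$, and $|r_\iota|^2=(1-c_\iota^2)|u_\iota|^2$. Thus
$$\|\gamma\|_\iota=\sqrt T\,|X_\iota\gamma|/|r_\iota|=s^*_{\iota\iota}\{1+O_p(m\nu)\}=s^*_{\iota\iota}+o_p(\delta).\qquad∎$$

**Proof of Proposition B.2.** Let $E\perp L$, and let $\bar r_j$ be the residual of $y_j$ on $X_j$ and $L$. Then $|\bar r_j|\le|r_j|$. If $\operatorname{tr}(P_{L+E}P_j)\le1/2$, the normal equations give
$$\hat\beta_j(L+E)-\hat\beta_j(L)=-\{X_j'(I-P_{L+E})X_j\}^{-1}X_j'P_E\bar r_j,$$
and consequently
$$\|\hat\beta_j(L+E)-\hat\beta_j(L)\|_j\le2\sqrt T\,|O_j'P_E\bar r_j|/|r_j| . \tag{D.2}$$

*Case (A).* Take $L=\{0\}$ and $E=F$. For $j=\iota$, the bound (D.2) is at most $2\sqrt T\tau_\iota=O_p(m/(\theta\sqrt T))=o_p(\delta)$.

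*Case (B).* Since $\dim F\le d$, both $\hat\beta_j(\hat L)$ and $\hat\beta_j(F)$ are within $\delta/8$ of $\hat\beta_j(\hat L+F)$ in the norm $\|\cdot\|_j$, except for a fraction at most $D(\hat L)+D(F)\le2D(F)$ of the units. It therefore suffices to prove that $D(F)=o_p(1)$. In the definition of $D(F)$ we may take $E\perp F$. Throughout, $x\to\infty$ sufficiently slowly.

Put $\bar P_j=P_{QX_j}$, $v_j=Qu_j/|Qu_j|$ (zero if $Qu_j=0$) and $t_j=\operatorname{tr}(P_{F+E}P_j)$. Suppose that $t_j\le1/2$ and $c^*_{jj}\le1/2$. With $L=F$ we have
$$\bar r_j=|Qu_j|(v_j-\bar P_jv_j),\qquad|Qu_j|\le2|r_j|,\qquad\|\bar P_jP_E\bar P_j\|\le2t_j .$$
Also $|O_j'P_Ez|\le|\bar P_jP_Ez|$ for every $z$. So (D.2) gives
$$\|\hat\beta_j(F+E)-\hat\beta_j(F)\|_j\le4\sqrt T\,|\bar P_jP_Ev_j|+8\sqrt T\,t_jc^*_{jj}.$$

By (B.3) and Proposition B.1, the bounds $t_j\le2xd\nu$ and $c_{jj}^*\le x\sqrt\nu$ fail for a fraction of units that is $o_p(1)$ uniformly in $E$. For the remaining units, the last term is at most $16x^2d/(\theta^{3/2}T)=o(\delta)$. It remains to show that
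$$\Psi:=\sup_{\dim E\le d}\mathbb P_{\mathcal H}\Big\{|\bar P_jP_Ev_j|>\frac\delta{64\sqrt T}\Big\}=o_p(1).$$

For each $A\succeq0$ of trace one, (B.3) provides weights $w_j=\mathbf 1\{\operatorname{tr}(AP_j)\le x\nu\}$, $j\in\mathcal H$, whose average is at least $1-C/x-48\Delta_{K+3}$. They satisfy $n^{-1}\sum_jw_j\operatorname{tr}(AP_j)\le x\nu$. This expression is bilinear in $(w,A)$, and both arguments range over compact convex sets. By the minimax theorem, a single $w\in[0,1]^n$ with the same lower bound on its average satisfies
$$\frac1n\sum_{j\in\mathcal H}w_jP_j\preceq x\nu I .$$
Let $\mathcal S=\{j\in\mathcal H:w_j\ge1/2,\ \tau_j\le1/2\}$. Then $|\mathcal S|/n\xrightarrow{p}1$. For $j\in\mathcal S$, both $\bar P_j$ and $v_jv_j'$ are bounded above by $2QP_jQ$. Hence
$$\frac1n\sum_{j\in\mathcal S}\bar P_j\preceq4x\nu I,\qquad\frac1n\sum_{j\in\mathcal S}v_jv_j'\preceq4x\nu I .$$

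By (Ex), the law of $\Psi$ is unchanged if $v_j$ is replaced by $v_{\pi(j)}$, where $\pi$ is an independent uniform permutation of $\mathcal H$. Condition on the data and the split, which fixes $\mathcal S$. The units with $j\notin\mathcal S$ or $\pi(j)\notin\mathcal S$ form a fraction at most $2(1-|\mathcal S|/n)=o_p(1)$.

For the other units, apply Lemma A.3 with $\omega=4x\nu$ to each of the $K$ vectors of an orthonormal basis of the span of $QX_j$, setting the vectors indexed outside $\mathcal S$ to zero. By Markov's inequality, the conditional expectation of their contribution to $\Psi$ is at most
$$\frac C\delta\left(\frac{x\sqrt d}{\theta\sqrt T}+d\sqrt{\frac{x\log2T}{\theta N}}+\frac{d\sqrt T\log2T}{N}\right).$$
This tends to zero under (B), because $T/N\to0$ and $x$ grows slowly. ∎
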